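\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}

\title{Joint Extremes of the Layers of Neural Networks Trained by SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) can produce heavy-tailed weights, but little is known about whether different layers become large together. Luo, Wang and Fung approached the independence of two hidden layers through Sibuya's condition of asymptotic independence. We ask when a trained network of finite width satisfies this condition. We consider noisy SGD with weight decay, any depth, a class of saturating activations that contains their piecewise linear one, and labels with a power-law tail of index $\alpha$. We determine exactly which mixed moments of the layer norms are finite under the stationary law. We then show that no two layers are independent, that any two hidden layers are asymptotically independent if $\alpha>2$, and that all layers are asymptotically dependent if $\alpha<2$. We also obtain the tail index of every layer. In a three-layer network the indices, from output to input, are $\alpha$, $\alpha/2$ and $\min\{\alpha/2,(\alpha+2)/4\}$.
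\end{abstract}

\tableofcontents

\section{Introduction}

All layers of a neural network are trained on the same examples, and the gradient of each involves the weights of the others. It is therefore striking when they decouple, as the middle layers of some deep networks do in the mean field limit \cite{AOY}. Building on \cite{MMN}, Luo, Wang and Fung \cite{LWF} state that the two hidden layers of a three-layer network are asymptotically independent. Their argument assigns a power-law index to the long-time limit of each layer and aims at Sibuya's condition \cite{Sib}: given that one layer is extreme, the other is unlikely to be. This condition is weaker than independence, and it raises a question of its own. When the layers do have power-law tails, do their extremes occur together or separately?

The theory of heavy tails in SGD does not answer this. Tail indices are known for least squares \cite{GSZ,DM}, and there are bounds for more general recursions \cite{HoM}. Sharp multivariate tail laws for nonlinear SGD with heavy-tailed noise were recently proved in \cite{LLWW}. There the gradients grow at most linearly, and the iterates inherit the index of the noise. The closest result on joint extremes is that of Mentemeier and Wintenberger \cite{MW}. For a class of diagonal affine recursions, they prove asymptotic independence between coordinates with different indices and dependence between coordinates with equal coefficients. Backpropagation is neither diagonal nor of linear growth. For networks, heavy tails and limiting independence of the weights are a hypothesis in \cite{Bar}, and the tails that grow heavier with depth in \cite{Vla} are those of untrained units under a Gaussian prior.

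We answer the question for noisy SGD when the labels have tail index $\alpha\neq2$. Two hidden layers are asymptotically independent if $\alpha>2$ and asymptotically dependent if $\alpha<2$ (Theorem \ref{independence}). The threshold is the point at which the risk $\E y^2$ of the zero predictor becomes infinite, and it does not depend on depth, width or step size. The main step is an exact criterion for the finiteness of every mixed moment of the layer norms (Theorem \ref{moments}). We know of no earlier result of either kind for a trained nonlinear network. We work at finite width and constant step size, so our results neither prove nor refute the mean field statement of \cite{LWF}.

Section 2 defines the network and the algorithm. Section 3 contains the theorems and their proofs. Section 4 evaluates them for the activation used in \cite{LWF,MMN} and lists the cases left open.

\section{Neural networks and SGD}

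Let $(x_k,y_k)$, $k\ge0$, be i.i.d.\ copies of $(x,y)\in\R^d\times\R$. The network has $L\ge2$ hidden layers of widths $N_1,\dots,N_L$, so a three-layer network has $L=2$. We number the layers \emph{from the output}, which is the order in which backpropagation visits them:
\begin{align}
h_{L+1}=x,\qquad h_m=\sigma(W_mh_{m+1}+b_m)\quad(1\le m\le L),\qquad
\hat y(x;\theta)=\frac1{N_1}\sum_{i=1}^{N_1}a_ih_{1,i}.
\end{align}
The output layer is $\theta_0=(a_i)$, and hidden layer $m$ is the matrix $\theta_m=(W_m,b_m)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

The activation $\sigma$ is continuous. It equals $s_-$ on $(-\infty,t_-]$ and $s_+$ on $[t_+,\infty)$, where $t_-<t_+$, and on $(t_-,t_+)$ it is a polynomial with positive derivative. This covers linear ramps and their polynomial smoothings. A unit is \emph{saturated} if its pre-activation lies outside $(t_-,t_+)$. Gradients are computed by the chain rule with $\sigma'(t_\pm)=0$.

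We train on the squared loss by the noisy SGD of \cite{MMN} with a constant step size:
\begin{align}\label{sgd}
\theta^{k+1}=\Phi(\theta^k;x_k,y_k)+\tau\xi^{k+1},\qquad
\Phi(\theta;x,y)=\rho\theta+\eta\,\big(y-\hat y(x;\theta)\big)\nabla_\theta\hat y(x;\theta).
\end{align}
Here $\eta,\tau>0$, the factor $\rho\in(0,1)$ represents weight decay, and the $\xi^k$ are i.i.d.\ standard Gaussian vectors independent of the data. The next two assumptions hold throughout.

\begin{assump}\label{a1}
The step size satisfies $\eta\max(s_-^2,s_+^2)<\rho N_1$.
\end{assump}

\begin{assump}\label{a2}
All moments of $\|x\|$ are finite. For some $\alpha,c,C>0$ we have $cu^{-\alpha}\le\PP(|y|>u)\le Cu^{-\alpha}$ for all $u\ge1$.
\end{assump}

The dependence between $x$ and $y$ is arbitrary. From now on $c$ and $C$ denote positive constants that may change from line to line and may depend on the model and on the exponents involved.

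\section{Theoretical Work}

\subsection{Theoretical Framework}

\subsubsection{Joint Distribution}

Proposition \ref{stationary} will show that (\ref{sgd}) has a unique stationary law $\pi$, with a positive density. For $\theta\sim\pi$ and $0<\epsilon<1$, define $Q_m(\epsilon)$ by $\PP(\|\theta_m\|>Q_m(\epsilon))=\epsilon$, and set
\begin{align}
\chi_{lm}(\epsilon)=\PP\big(\|\theta_m\|>Q_m(\epsilon)\ \big|\ \|\theta_l\|>Q_l(\epsilon)\big).
\end{align}
Layers $l$ and $m$ are \emph{asymptotically independent} if $\chi_{lm}(\epsilon)\to0$ as $\epsilon\to0$. This is Sibuya's condition. We call them \emph{asymptotically dependent} if $\liminf_{\epsilon\to0}\chi_{lm}(\epsilon)>0$.

It is convenient to observe the parameters just before the noise is added. The variables $\varphi^k=\theta^k-\tau\xi^k$ form a Markov chain, whose transition $\varphi\mapsto\varphi'$ is
\[
\theta=\varphi+\tau\xi,\qquad \varphi'=\Phi(\theta;x,y),
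\]
with $\varphi$, $\xi$ and $(x,y)$ independent. For such a transition put
\[
X_m=1+\|\varphi_m\|,\qquad X_m'=1+\|\varphi_m'\|,\qquad \Gamma=1+\tau\|\xi\|,\qquad Z=(1+\|x\|)(1+|y|).
\]
Then $1+\|\theta_m\|\le\Gamma X_m$, and H\"older's inequality gives $\E Z^q<\infty$ for $0\le q<\alpha$.

\subsubsection{Marginal Dynamics of the Layers}

With $g=h_1/N_1$, the output layer moves according to
\begin{align}\label{output}
\varphi_0'=(\rho I-\eta gg^{\top})\theta_0+\eta yg.
\end{align}
By Assumption \ref{a1}, the eigenvalues of this matrix lie in $(0,\rho]$. For a hidden layer define
\[
D_m=1+\sum_{i,j}\Big|\frac{\partial h_{1,i}}{\partial b_{m,j}}(x;\theta)\Big|.
\]
We have $|y-\hat y|\le C(1+|y|)\Gamma X_0$ and $\|\nabla_{\theta_m}\hat y\|\le C(1+\|x\|)\Gamma X_0D_m$. Hence, for $0\le m\le L$,
\begin{align}\label{rec}
X_m'\le\rho X_m+Y_m,\qquad\text{where } Y_0=C(|y|+\Gamma),\quad Y_m=CZ\Gamma^2X_0^2D_m\ \ (m\ge1).
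\end{align}
The chain rule also gives
\begin{align}\label{Dsup}
D_m\le C\,\Gamma^{m-1}X_1\cdots X_{m-1}.
\end{align}

\subsubsection{Revisiting the Joint Distribution}

Although $D_m$ can be as large as (\ref{Dsup}) allows, its mean turns out to be bounded. In a product of powers of the $D_m$, one unit of exponent therefore costs nothing. To record this, for $p\in[0,\infty)^L$ let $|p|=\sum_mp_m$ and
\begin{align}\label{T}
(Tp)_l=\Big(\sum_{m>l}p_m-1\Big)_+\quad(1\le l\le L),\qquad \Lambda(p)=\sum_{i\ge0}|T^ip|.
\end{align}
The map $T$ lowers the largest index in the support of $p$, so $T^L=0$. The coordinates of $T$ are continuous, convex and nondecreasing. The same is then true of the coordinates of $T^i$, and of $\Lambda$. For $\p=(p_0,p)\in[0,\infty)^{L+1}$ we set
\begin{align}
F(\p)=p_0+2\Lambda(p).
\end{align}

\begin{lemma}\label{smoothing}
For $r\ge0$ and $q\in[0,\infty)^L$,
\[
\E\Big[\Gamma^r\prod_{m=1}^LD_m^{q_m}\ \Big|\ \varphi,x,y\Big]\le C\prod_{l=1}^LX_l^{(Tq)_l}.
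\]
\end{lemma}

\begin{proof}
Fix $x$ and all parameters except one bias $b=b_{m,j}$. By induction over the layers, the $b$-axis splits into finitely many intervals, in the interior of each of which every pre-activation is a polynomial in $b$ that is constant or omits the values $t_\pm$. The number of intervals and the degrees are bounded in terms of $\sigma$ and the widths only. In each interior the chain rule gives the true derivative, and $h_{1,i}$ is a polynomial of bounded degree with values in $[s_-,s_+]$. Counting monotone pieces gives
\[
\int_\R\Big|\frac{\partial h_{1,i}}{\partial b}\Big|\,db\le C.
\]
Let $\xi_b$ be the noise in $b$ and $\tilde\xi$ the remaining noise. Then $\Gamma\le(1+\tau|\xi_b|)(1+\tau\|\tilde\xi\|)$, and $(1+\tau|t|)^re^{-t^2/2}$ is bounded. Integrating first over $\xi_b$ and then over $\tilde\xi$ yields
\begin{align}\label{Dmean}
\E[\Gamma^rD_m\mid\varphi,x,y]\le C\qquad\text{for each }r\ge0.
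\end{align}
Now write $q=q'+q''$, where $\sum_{m>l}q''_m=\min(1,\sum_{m>l}q_m)$ for $0\le l<L$. Both vectors are nonnegative, $|q''|\le1$, and $\sum_{m>l}q'_m=(Tq)_l$ for $l\ge1$. By (\ref{Dsup}),
$\prod_m D_m^{q'_m}\le C\Gamma^{L|q|}\prod_lX_l^{(Tq)_l}$.
Since $D_m\ge1$, we also have $\prod_m D_m^{q''_m}\le\sum_mD_m$. The lemma follows from (\ref{Dmean}).
\end{proof}

\subsection{Convergence Properties}

We use Harris' theorem in the form given in \cite{HaM}.

\begin{thm}[Harris]\label{harris}
Let $P$ be a Markov kernel and $V\ge0$ a measurable function with $PV\le\gamma V+K$, where $0<\gamma<1$. Suppose that there are $M>2K/(1-\gamma)$, $\delta>0$ and a probability measure $\nu$ such that $P(z,\cdot)\ge\delta\nu$ whenever $V(z)\le M$. Then $P$ has a unique invariant probability measure, and $P^k(z,\cdot)$ converges to it in total variation for every $z$.
\end{thm}

\begin{proposition}\label{stationary}
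From any initialization, $\varphi^k$ and $\theta^k$ converge in total variation to their unique stationary laws $\mu$ and $\pi$. The measure $\pi$ is the law of $\varphi+\tau\xi$ with $\varphi\sim\mu$ independent of $\xi$.
\end{proposition}

\begin{proof}
Let $q=\min(1,\alpha)/4$ and $V=AX_0^{2q}+\sum_{m\ge1}X_m^q$. Lemma \ref{smoothing} gives $\E[Y_m^q\mid\varphi]\le CX_0^{2q}$ for $m\ge1$. By (\ref{rec}) and subadditivity,
\[
\E[V(\varphi')\mid\varphi]\le(A\rho^{2q}+C)X_0^{2q}+\rho^q\sum_{m\ge1}X_m^q+CA.
\]
For large $A$ this is at most $\rho^qV+CA$. Each sublevel set of $V$ is bounded, so on it the law of $\varphi+\tau\xi$ dominates a fixed multiple of the uniform law on the unit ball. Applying $\Phi(\cdot\,;x,y)$ gives the minorization in Theorem \ref{harris}. The assertions about $\theta^k=\varphi^k+\tau\xi^k$ follow.
\end{proof}

We next show that the limit has finite mixed moments in the region $F<\alpha$.

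\begin{proposition}\label{upper}
If $F(\p)<\alpha$, then $\E_\pi\prod_{m=0}^L\|\theta_m\|^{p_m}<\infty$.
\end{proposition}

\begin{proof}
We need one inequality for $\Lambda$.

\begin{lemma}\label{comb}
For $u,w\in[0,\infty)^L$, we have $|w|+\Lambda(u+Tw)\le\Lambda(u+w)$.
\end{lemma}

\begin{proof}
Put $u'=T(u+w)-Tw\ge0$. We first check that, coordinatewise,
\begin{align}\label{Tineq}
T(u+Tw)\le u'+T^2w.
\end{align}
Fix $l$, and let $U=\sum_{m>l}u_m$ and $W=\sum_{m>l}w_m$. If $W\ge1$, then $u'_l=U$, and (\ref{Tineq}) holds at $l$ because the positive part is $1$-Lipschitz. If $W<1$, then $(Tw)_m=0$ for $m>l$, and the left side is $(U-1)_+\le(U+W-1)_+=u'_l$.

We now use induction on the largest index in the support of $u+w$, the case $u+w=0$ being trivial. The induction hypothesis applies to the pair $(u',Tw)$, whose sum is $T(u+w)$. Therefore
\begin{align*}
|w|+\Lambda(u+Tw)&=|u+w|+|Tw|+\Lambda(T(u+Tw))\\
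&\le|u+w|+|Tw|+\Lambda(u'+T^2w)\\
&\le|u+w|+\Lambda(T(u+w))=\Lambda(u+w).\qedhere
\end{align*}
\end{proof}

Start the chain at $\varphi^0=0$ and let $M_k(\p)=\E\prod_m(1+\|\varphi^k_m\|)^{p_m}$. We show that $F(\p)<\alpha$ implies $\sup_kM_k(\p)<\infty$, by induction on the integer $\iota(\p)=\sum_{m:p_m>0}2^m$. The case $\p=0$ is trivial.

Fix $\rho_1\in(\rho,1)$. By (\ref{rec}), $(X_m')^{p_m}\le\rho_1^{p_m}X_m^{p_m}+CY_m^{p_m}$ whenever $p_m>0$. Multiply these inequalities and expand. The terms are indexed by the set $S$ of those $m$ for which $Y_m$ is chosen. The term $S=\emptyset$ has expectation $\rho_1^{p_0+|p|}M_k(\p)$.

For $S\ne\emptyset$, let $w_m=p_m\mathbf 1_{m\in S}$ for $m\ge1$, and let $u=p-w$. Use $Y_0\le CZ\Gamma$, Lemma \ref{smoothing}, and the bound $\E Z^{p_0+|w|}<\infty$. The expectation of this term is then at most $CM_k(\tilde\p)$, where
\[
\tilde\p=\big(p_0\mathbf 1_{0\notin S}+2|w|,\ u+Tw\big).
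\]
Lemma \ref{comb} gives $F(\tilde\p)\le F(\p)<\alpha$. The vector $\tilde\p$ vanishes at the index $\max S$ and agrees with $\p$ at larger indices, so $\iota(\tilde\p)<\iota(\p)$. By the induction hypothesis,
\[
M_{k+1}(\p)\le\rho_1^{p_0+|p|}M_k(\p)+C,
\]
and $M_k(\p)$ is bounded. Proposition \ref{stationary} and truncation give $\E_\mu\prod_m X_m^{p_m}<\infty$. Finally, $\|\theta_m\|\le\Gamma X_m$ with $\Gamma$ independent of $\varphi$.
\end{proof}

The last two proofs use only that $|y|$ has moments of all orders below $\alpha$. If the labels were bounded, every layer would thus have all moments. Under Assumption \ref{a1}, a power-law tail has to originate in the labels.

\subsection{Tail Properties}

For the converse we construct trajectories along which one large label is amplified repeatedly. This requires one more assumption.

\begin{assump}\label{a3}
We have $s_+\ge-3s_->0$, and $(N_m-2)|s_-s_+|>1+s_-^2$ for $2\le m\le L$.
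\end{assump}

A label of size $R$ makes both the output weights and later residuals of size $R$, so it can create hidden weights of size $R^2$. A unit with weights of size $w$ multiplies the gradient passing through it by about $w$, provided that it is unsaturated. We will arrange this with probability of order $1/w$. Repeating the step gives the following bound.

\begin{proposition}\label{lower}
Let Assumption \ref{a3} hold. Let $n\ge0$, and let $0=\ell_0<\ell_1<\dots<\ell_n\le L$ be integers. Define $d^0=0\in\R^L$, $\kappa_0=0$ and, for $1\le j\le n$,
\begin{align}\label{d}
d^j_m=\Big(2+\sum_{l<m}d_l^{j-1}\Big)\mathbf 1_{m\le\ell_j},\qquad \kappa_j=\kappa_{j-1}+|d^{j-1}|.
\end{align}
Then, for $\theta\sim\pi$ and all large $R$,
\[
\PP\big(\|\theta_0\|\ge cR,\ \ \|\theta_m\|\ge cR^{d^n_m}\text{ for }1\le m\le\ell_n\big)\ge cR^{-\alpha-\kappa_n}.
\]
\end{proposition}

\begin{proof}
Call the first unit of each hidden layer its \emph{lead unit}. Let $r_m$ be the first row of $\varphi_m$, consisting of the weights and bias of that unit. For $m<L$, its first entry $w_m$ joins the lead units of layers $m+1$ and $m$.

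A large update at an input $v$ leaves a row nearly parallel to $(v,1)$. To unsaturate the unit again we will need an input $v'$ with $\langle v,v'\rangle$ close to $-1$. The next lemma supplies these inputs.

\begin{lemma}\label{patterns}
For each $N\in\{N_2,\dots,N_L\}$ there are $v^0,v^1,v^2\in\R^N$ such that $v^0_1=s_+$, $v^1_1,v^2_1\in(0,s_+)$, all other coordinates lie in $\{s_-,s_+\}$, and
$\langle v^0,v^1\rangle=\langle v^1,v^2\rangle=-1$.
\end{lemma}

\begin{proof}
Let $f(i)\in\{s_-,s_+\}^{N-1}$ have exactly $i$ entries equal to $s_+$, and put $\gamma_i=-1-\langle f(i),f(0)\rangle$. These numbers increase in steps of $\Delta=s_-^2+|s_-s_+|$. By Assumption \ref{a3}, $\gamma_0<0$, $\gamma_{N-1}>\Delta$ and $2\Delta\le\frac89s_+^2$. The first $i$ with $\gamma_i>\Delta$ therefore satisfies $0<\gamma_{i-1}<\gamma_i<s_+^2$. Take
\[
v^0=(s_+,f(i)),\qquad v^1=(\gamma_i/s_+,f(0)),\qquad v^2=(s_+\gamma_{i-1}/\gamma_i,f(i-1)).\qedhere
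\]
\end{proof}

Call $v^1$ the \emph{successor} of $v^0$ and of $v^2$, and call $v^2$ the successor of $v^1$. For $m<L$, say that $r_m$ is \emph{$\delta$-aligned} with $v^i$ if $\|r_m/J-(v^i,1)\|\le\delta$ for some real $J\neq0$. Here the $v^i$ are those for $N=N_{m+1}$.

Fix $0<\delta_0\le1/2$ so small that, for all the widths, $\delta_0\le\min_iv^i_1/2$ and $\max(v^1_1,v^2_1)+\delta_0<s_+$. By Lemma \ref{patterns} there is a constant $B\ge1$ with the following property.
\begin{itemize}
\item[(A)] Let $r_m$ be $\delta$-aligned with $v^i$, where $\delta\le\delta_0$, and let $v$ be the successor of $v^i$. Then $|w_m|\ge\|r_m\|/B$, and the root of the affine function $t\mapsto\langle r_m,(t,v_2,\dots,v_N,1)\rangle$ lies within $B\delta$ of $v_1$.
\end{itemize}
Indeed, this function has slope $w_m$, with $|w_m|\ge|J|v_1^i/2$, and its value at $v_1$ is at most $|J|\delta\|(v,1)\|$ in modulus.

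Let $G_j(\delta,M,R)$ be the set of states $\varphi$ such that:
\begin{itemize}
\item[(i)] $\|\varphi_0\|\le MR$, and the first entry of $\varphi_0$ has modulus at least $R/M$;
\item[(ii)] for $1\le m\le\ell_j$ we have $R^{d^j_m}/M\le\|r_m\|\le MR^{d_m^j}$, and $r_m$ is $\delta$-aligned with some $v^i$ if $m<L$;
\item[(iii)] every other row of $\varphi_1,\dots,\varphi_L$ has norm at most $M$.
\end{itemize}
We prove by induction on $j$ that for every $\delta>0$ there is $M$ such that
\begin{align}\label{claim}
\mu\big(G_j(\delta,M,R)\big)\ge R^{-\alpha-\kappa_j}/M\qquad\text{for all large }R.
\end{align}
The proposition follows from the case $j=n$ by requiring also that $\|\xi\|\le1$. In what follows, $c$, $C$ and $O(1)$ are uniform in large $R$ and in the starting state.

\medskip\noindent\emph{Steering the units.}
In each transition we first reveal $(x,y)$ and the noise in all parameters other than biases. We then reveal the bias noises from layer $L$ to layer $1$, lead unit first. When the noise $\xi_b$ of a unit is revealed, its pre-activation is $\zeta+\tau\xi_b$, where $\zeta$ is already known. Since $\sigma$ is Lipschitz, we have the following options, each with $\xi_b=O(1)$.
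\begin{itemize}
\item[(S1)] If $\zeta=O(1)$, we can saturate the unit at a prescribed value $s_\pm$ with conditional probability at least $c$. We can instead place its output in a prescribed interval $I\subset(s_-,s_+)$ with conditional probability at least $c|I|$.
\item[(S2)] For arbitrary $\zeta$, we can saturate it at one of the two values with conditional probability at least $c$.
\end{itemize}
Noise coordinates that we do not steer are required to lie in $[-1,1]$.

\medskip\noindent\emph{The large label.}
Start in a bounded set of positive $\mu$-measure. By Assumption \ref{a2}, the event $R<|y|\le C_0R$ has probability at least $cR^{-\alpha}$ if $C_0$ is large. The input $h_2$ of layer $1$ is bounded, so by (S1) we can saturate all of layer $1$ at $s_+$. All hidden gradients then vanish, and every entry of $\varphi_0'$ is $\eta ys_+/N_1+O(1)$. Invariance of $\mu$ gives (\ref{claim}) for $j=0$.

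\medskip\noindent\emph{Preserving the output weights.}
In all later transitions we require $(x,y)$ to lie in a fixed bounded set of positive probability. Every unit whose row is $O(1)$ then has $\zeta=O(1)$. The lead output $h_{1,1}$ will always be nonzero. Since $s_-<0<s_+$, we can saturate the other units of layer $1$ so that
\begin{align}\label{sign}
(a_ih_{1,i})(a_1h_{1,1})\le0\qquad(i\ge2),
\end{align}
by a rule that depends only on $\theta_0$ and the sign of $h_{1,1}$. We always do so. By (\ref{output}),
\begin{align}\label{keep}
|\varphi'_{0,1}|\ge(\rho-\eta s_+^2/N_1^2)\,|\varphi_{0,1}|-O(1),\qquad \|\varphi_0'\|\le\rho\|\varphi_0\|+O(1).
\end{align}
The first coefficient is positive by Assumption \ref{a1}. Thus (i) survives any fixed number of transitions, with a larger $M$.

\medskip
Now let $j\ge1$ and $\delta>0$. Write $\ell'=\ell_{j-1}$, $\ell=\ell_j$ and $\delta'=\min(\delta,\delta_0)/(2B+2)$. Take $M$ from the induction hypothesis for $\delta'$, and start in $G_{j-1}(\delta',M,R)$, with lead rows $r_m$. We make $K+1$ transitions, where the constant $K$ is chosen below.

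\medskip\noindent\emph{The first $K$ transitions.}
Saturate all of layer $1$, using (S2) for its lead unit. This has probability at least $c$, and the hidden gradients vanish. Afterwards the lead rows are $\rho^Kr_m+O(1)$, and $\|\varphi_0\|\le M\rho^KR+O(1)$.

\medskip\noindent\emph{The last transition.}
From here on $w_m$ denotes the value of that weight after the noise of this transition has been added. For $\ell'<m<\ell$, use an $O(1)$ value of this noise to ensure $1\le|w_m|\le C$, which has probability at least $c$. For $m\le\ell'$, the lead row with its weight noise is $2\delta'$-aligned when $R$ is large. By (A),
\begin{align}\label{w}
cR^{d^{j-1}_m}\le|w_m|\le CR^{d_m^{j-1}}\qquad(1\le m<\ell).
\end{align}
We steer the layers, in decreasing order of $m$, as follows.
\begin{enumerate}
\item For $m>\ell$, saturate every unit. If $\ell<L$, arrange that $h_{\ell+1}=v^0$.
\item For $\ell'+1<m\le\ell$, put the lead output within $\delta'$ of $v^1_1$, and saturate the other units as in $v^1$.
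\item For $2\le m\le\ell'+1$, apply (A) to the lead row of layer $m-1$, with its weight noise but without its bias noise. This gives a successor $v$ and a root $t^*$. Put the lead output of layer $m$ within $1/|w_{m-1}|$ of $t^*$, and saturate the other units as in $v$. The lead unit of layer $m-1$ then has $|\zeta|\le1$.
\item For $m=1$, we use a positive lead output. With the other outputs given by (\ref{sign}), $\hat y$ is an affine function of the lead output with slope $a_1/N_1$. On at least one of the intervals $[s_+/6,s_+/3]$ and $[2s_+/3,5s_+/6]$ it satisfies $|\hat y|\ge|a_1|s_+/(6N_1)$. Put the lead output in that interval.
\end{enumerate}
Option (S1) applies at every step. Lead units with $m>\ell'$ have bounded rows, and those with $m\le\ell'$ have $|\zeta|\le1$ by item 3 for the preceding layer. For large $R$ the interval in item 3 lies within $(2B+1)\delta'\le\delta_0$ of $v_1$, hence inside $(s_-,s_+)$. Only the intervals of item 3 shrink with $R$. The probability of the $K+1$ transitions is therefore at least
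\begin{align}\label{cost}
c\prod_{l\le\ell'}R^{-d_l^{j-1}}=cR^{-|d^{j-1}|}.
\end{align}

\medskip\noindent\emph{The resulting state.}
The only unsaturated units are the lead units of layers $1,\dots,\ell$. All other hidden rows have zero gradient, which gives (iii). For $m\le\ell$ the new lead row is
\[
r_m^{\rm new}=\rho^{K+1}r_m+J_m(h_{m+1},1)+O(1),\qquad
J_m=\eta(y-\hat y)\frac{a_1}{N_1}\prod_{l\le m}\sigma'(z_l)\prod_{l<m}w_l,
\]
where $z_l$ is the lead pre-activation of layer $l$. The lead outputs lie in a fixed compact subset of $(s_-,s_+)$, so $c\le\sigma'(z_l)\le C$. By (\ref{keep}) and item 4, both $|a_1|$ and $|y-\hat y|$ lie between $cR$ and $CR$. With (\ref{w}) and (\ref{d}), this gives
\[
cR^{d^j_m}\le|J_m|\le CR^{d^j_m}.
\]
Induction in (\ref{d}) shows that $d^j\ge d^{j-1}$, so there are two cases.

Suppose that $d^j_m>d^{j-1}_m$. Then $r_m^{\rm new}/J_m=(h_{m+1},1)+o(1)$ as $R\to\infty$, so the new row has the required size. If $m<L$, items 1--3 place $h_{m+1}$ within $(2B+1)\delta'$ of some $v^i$, so the row is $\delta$-aligned.

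Suppose that $d^j_m=d_m^{j-1}$. Then $m\le\ell'<L$. Let $J$ and $v^i$ witness the $\delta'$-alignment of $r_m$. Both $|a_1|$ and $|y-\hat y|$ have gained a factor $\rho^K$ in their upper bounds, while $|w_l|\le2MR^{d_l^{j-1}}$ for $l<m$. Hence there is $C_1$, \emph{independent of $K$}, such that for $R$ large in terms of $K$,
\[
\|J_m(h_{m+1},1)\|\le C_1\rho^{2K}R^{d^j_m},\qquad |J|\ge R^{d^j_m}/C_1.
\]
Choose $K$ with $C_1^2\rho^{K-1}\le\delta'$ for all such $m$. For large $R$,
\[
\big\|r_m^{\rm new}/(\rho^{K+1}J)-(v^i,1)\big\|\le3\delta'\le\min(\delta,1/2).
\]
Again the new row is $\delta$-aligned and has the required size.

The final state thus lies in $G_j(\delta,M',R)$ for some constant $M'$. Invariance of $\mu$, the induction hypothesis and (\ref{cost}) prove (\ref{claim}).
\end{proof}

These trajectories match Proposition \ref{upper} for every choice of exponents.

\begin{thm}\label{moments}
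Under Assumptions \ref{a1}--\ref{a3}, for every $\p=(p_0,p)\in[0,\infty)^{L+1}$,
\[
\E_\pi\prod_{m=0}^L\|\theta_m\|^{p_m}<\infty\quad\Longleftrightarrow\quad p_0+2\Lambda(p)<\alpha.
\]
\end{thm}

\begin{proof}
Sufficiency is Proposition \ref{upper}. For necessity, let $n\ge0$ be minimal with $T^np=0$. Put $q^j=T^{n-j}p$, and let $\ell_j$ be the largest index in the support of $q^j$, with $\ell_0=0$. Then $\ell_0<\dots<\ell_n$. The coordinates of $q^{j-1}=Tq^j$ are nonincreasing, so they are positive up to $\ell_{j-1}$. Hence $\sum_{m>l}q^j_m=q_l^{j-1}+1$ for $1\le l\le\ell_{j-1}$, and (\ref{d}) gives
\[
\langle q^j,d^j\rangle=2|q^j|+\sum_{l\le\ell_{j-1}}d_l^{j-1}\sum_{m>l}q_m^j
=2|q^j|+\langle q^{j-1},d^{j-1}\rangle+|d^{j-1}|.
\]
Summing over $j$, we obtain
\begin{align}\label{dual}
\langle p,d^n\rangle=2\Lambda(p)+\kappa_n.
\end{align}
Proposition \ref{lower} now yields
\[
\E_\pi\Big[\prod_m\|\theta_m\|^{p_m}\,\mathbf 1\{\|\theta_0\|\ge cR\}\Big]\ge cR^{p_0+\langle p,d^n\rangle-\alpha-\kappa_n}=cR^{F(\p)-\alpha}.
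\]
If the moment is finite, the left side tends to $0$ as $R\to\infty$. This forces $F(\p)<\alpha$.
\end{proof}

Let $e_m$ be the coordinate vector of layer $m$. The function $t\mapsto F(te_m)$ increases continuously and strictly from $0$ to $\infty$. Define $\alpha_m$ by $F(\alpha_me_m)=\alpha$.

\begin{cor}\label{index}
Under Assumptions \ref{a1}--\ref{a3}, layer $m$ has tail index $\alpha_m$. Precisely, $\E_\pi\|\theta_m\|^q<\infty$ if and only if $q<\alpha_m$ (for $q\ge0$), and for each $\delta>0$,
\[
cu^{-\alpha_m}\le\PP(\|\theta_m\|>u)\le C_\delta u^{-\alpha_m+\delta}\qquad(u\ge1).
\]
\end{cor}

\begin{proof}
The moment statement is a case of Theorem \ref{moments}, and Markov's inequality gives the upper bound. For $m\ge1$ and $p=\alpha_me_m$, identity (\ref{dual}) reads $\alpha_md^n_m=\alpha+\kappa_n$. The lower bound is then Proposition \ref{lower} with $R^{d_m^n}$ a large multiple of $u$. For $m=0$, use that proposition with $n=0$.
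\end{proof}

\subsection{Asymptotic Independence}

We can now answer the question of the introduction.

\begin{thm}\label{independence}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\theta\sim\pi$, and let $0\le l<m\le L$. The bounds below hold for all small $\epsilon$.
\begin{itemize}
\item[(a)] For every $\alpha$, the variables $\|\theta_l\|$ and $\|\theta_m\|$ are not independent.
\item[(b)] If $\alpha>2$ and $(l,m)\ne(0,1)$, then $\chi_{lm}(\epsilon)\le C\epsilon^\gamma$ for some $\gamma>0$. In particular, any two hidden layers are asymptotically independent.
\item[(c)] If $\alpha<2$, then
\[
\PP\big(\|\theta_i\|>Q_i(\epsilon)\text{ for all }0\le i\le L\big)\ge c\,\epsilon.
\]
In particular, any two layers are asymptotically dependent. If $\alpha=2$, this probability is at least $c\,\epsilon/\log(1/\epsilon)$.
\item[(d)] Layers $0$ and $1$ are asymptotically dependent for every $\alpha$.
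\end{itemize}
\end{thm}

\begin{proof}
(a) Let $t=\alpha_l/2$, and choose $0<q<\alpha_m$ with $F(qe_m)>\alpha-t$. The moments $\E\|\theta_l\|^t$ and $\E\|\theta_m\|^q$ are finite. By (\ref{T}) and monotonicity, $F(te_l+qe_m)\ge t+F(qe_m)>\alpha$. Theorem \ref{moments} gives $\E\|\theta_l\|^t\|\theta_m\|^q=\infty$, which rules out independence.

\medskip
(b) Consider the segment from $\alpha_le_l$ to $\alpha_me_m$. At both ends $F=\alpha$. The function $F$ is a sum of convex functions. Since $m\ge2$, one of them is $2(Tp)_{m-1}$, which equals $2(p_m-1)_+$ on the segment. Since $F(e_m)=2<\alpha$, we have $\alpha_m>1$, and so
\[
(\alpha_m/2-1)_+<(\alpha_m-1)/2.
\]
This summand is therefore strictly below its chord at the midpoint, and $F<\alpha$ there. By continuity there is $\gamma>0$ with $F\big(\frac{1+\gamma}2(\alpha_le_l+\alpha_me_m)\big)<\alpha$. The lower bound in Corollary \ref{index} gives $Q_i(\epsilon)^{-\alpha_i}\le C\epsilon$ for each $i$. By Theorem \ref{moments} and Markov's inequality,
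\[
\PP\big(\|\theta_l\|>Q_l(\epsilon),\ \|\theta_m\|>Q_m(\epsilon)\big)
\le C\big(Q_l(\epsilon)^{-\alpha_l}Q_m(\epsilon)^{-\alpha_m}\big)^{(1+\gamma)/2}\le C\epsilon^{1+\gamma}.
\]

\medskip
(c) and (d). Here we need upper tail bounds without the loss $u^\delta$. Run the chain in stationarity and iterate (\ref{rec}):
\[
X_i^k\le\rho^kX_i^0+\sum_{j<k}\rho^jY_i^{k-1-j}.
\]
Put $c_0=(1-\sqrt\rho)/2$. A union bound, followed by $k\to\infty$, gives
\begin{align}\label{geom}
\PP(X_i>u)\le\sum_{j\ge0}\PP\big(Y_i>c_0\rho^{-j/2}u\big).
\end{align}
Since $\PP(Y_0>u)\le Cu^{-\alpha}$ for all $u>0$, the same bound holds for $X_0$. The variables $X_0$, $Z$ and $\Gamma$ are independent, and $\E(Z\Gamma^2)^{\alpha/2}<\infty$. Conditioning on $Z$ and $\Gamma$ shows that $H=ZX_0^2$ satisfies
\[
\PP(H>u)\le\PP(\Gamma^2H>u)\le Cu^{-\alpha/2}.
\]
As $D_1\le C$, this gives $\PP(Y_1>u)\le Cu^{-\alpha/2}$ for every $\alpha$. For any $i\ge1$, (\ref{Dmean}) and the conditional Markov inequality give
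\[
\PP(Y_i>u)\le\E\min(1,CH/u)=\frac1u\int_0^u\PP(CH>t)\,dt\le
\begin{cases}Cu^{-\alpha/2},&\alpha<2,\\ Cu^{-1}\log(2+u),&\alpha=2.\end{cases}
\]
By (\ref{geom}) these bounds pass to $X_i$, and then to $\|\theta_i\|\le X_i+\Gamma$. Consequently $Q_0(\epsilon)\le C\epsilon^{-1/\alpha}$ and $Q_1(\epsilon)\le C\epsilon^{-2/\alpha}$ for every $\alpha$. For all $i\ge1$,
\[
Q_i(\epsilon)\le C\epsilon^{-2/\alpha}\quad(\alpha<2),\qquad Q_i(\epsilon)\le C\epsilon^{-1}\log(1/\epsilon)\quad(\alpha=2).
\]
On the other hand, Proposition \ref{lower} with $n=1$ and $\ell_1=L$ states that
\[
\PP\big(\|\theta_0\|\ge cR,\ \|\theta_i\|\ge cR^2\text{ for all }i\ge1\big)\ge cR^{-\alpha}.
\]
Taking $R$ to be a large multiple of $\epsilon^{-1/\alpha}$ proves (d), and (c) for $\alpha<2$. For $\alpha=2$, take $R^2$ to be a large multiple of $\epsilon^{-1}\log(1/\epsilon)$.
\end{proof}

The proofs also explain the value of the threshold. To enlarge a hidden weight by a factor $w$, the chain can wait for a label that is larger by $\sqrt w$, which costs a factor $w^{-\alpha/2}$ in probability. It can instead pass the gradient through a weight of size $w$, which costs $w^{-1}$. When $\alpha<2$ the first way is cheaper, and it makes all layers extreme at once. When $\alpha>2$ the second is cheaper, and layers at different depths can use it to different extents.

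\section{Worked Example}

\subsection{Piecewise Linear Activation Function}

The activation in \cite[Section 4]{LWF}, taken from \cite{MMN}, is linear between $t_-=0.5$ and $t_+=1.5$, with $s_-=-2.5$ and $s_+=7.5$. Assumption \ref{a3} then says only that $N_2,\dots,N_L\ge3$.

For a three-layer network, $\theta_2$ is the hidden layer next to the input and $\theta_1$ is the one next to the output. Theorem \ref{moments} becomes
\[
\E_\pi\|\theta_0\|^{p_0}\|\theta_1\|^{p_1}\|\theta_2\|^{p_2}<\infty
\quad\Longleftrightarrow\quad p_0+2p_1+2p_2+2(p_2-1)_+<\alpha.
\]
The three tail indices are therefore
\[
\alpha_0=\alpha,\qquad\alpha_1=\frac\alpha2,\qquad\alpha_2=\min\Big\{\frac\alpha2,\frac{\alpha+2}4\Big\}.
\]
For $\alpha\ne2$, the two hidden layers are asymptotically independent exactly when their indices differ, as in the diagonal recursions of \cite{MW}. The analogy fails for layers $0$ and $1$, which have different indices and are always asymptotically dependent.

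\subsection{Distribution of Weights at Greater Depth}

If $\alpha\le2$, every hidden layer has index $\alpha/2$. For $q\ge0$, the first two terms of $\Lambda$ give $\Lambda((1+q)e_m)\ge1+mq$, with equality if $q\le1/m$. Hence, for $\alpha>2$ and $m\ge1$,
\[
1<\alpha_m\le1+\frac{\alpha-2}{2m},\qquad\text{with equality on the right if }\alpha\le4.
\]
However large $\alpha$ is, layers far enough from the output have infinite variance.

The exact values come from a truncated Pascal triangle. Let $S_i(m)=|T^i(qe_m)|$. Shifting the indices in (\ref{T}) by one gives $S_0(m)=q$ and, for $i\ge1$,
\[
S_i(1)=0,\qquad S_i(m+1)=S_i(m)+\big(S_{i-1}(m)-1\big)_+.
\]
Layer $m$ has a finite $q$th moment exactly when $\alpha>2\sum_iS_i(m)$. Table \ref{tab} lists these thresholds for $q=2$.

\begin{table}[h]
\centering
\caption{Hidden layer $m$, counted from the output, has finite variance exactly when $\alpha$ exceeds the value shown.}
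\label{tab}
\medskip
\begin{tabular}{c|cccccccc}
$m$&1&2&3&4&5&6&7&8\\\hline
$2\Lambda(2e_m)$&4&6&8&12&18&30&52&94
\end{tabular}
\end{table}

\subsection{Cases Not Covered}

At $\alpha=2$, Theorem \ref{independence}(c) excludes polynomial decay of $\chi_{lm}$, but we have not decided whether Sibuya's condition holds for the hidden layers. Our lower bounds use exact saturation and Assumption \ref{a3}, so they do not cover $\tanh$ or the logistic function. The exponents do not depend on $\eta$, $\rho$, $\tau$ or the widths, but the constants do, and we make no claim about limits in these parameters.

\end{document}
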